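\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title{\textbf{On the asymptotics of the maximum number of minimal codewords}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_q(n,k)$ be the largest number of minimal codewords, up to scalars, of a
$q$-ary linear code of length $n$ and dimension $k$. For fixed $q$, $k\to\infty$
and rate at most $1/q+o(1)$, we prove an asymptotic formula for $M_q(n,k)$,
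leaving out only the range $0<k-1-n/q=o(\sqrt n)$ when $q\ge 3$. At these rates
random binary codes are asymptotically optimal, whereas for $q\ge3$ random codes
of rate exactly $1/q$ are not. For all $n$ and $k$ we determine $M_q(n,k)$ up to
a factor that depends only on $q$. We also find the exact value of $M_2(k+3,k)$
for all sufficiently large $k$.
\end{abstract}

\section{Introduction}

A nonzero word of a linear code is minimal if no nonzero codeword has a support
strictly contained in its own. The supports of these words are the circuits of
the matroid of a parity-check matrix. They play a role in decoding
\cite{Agrell,AB} and describe the access structures of linear secret sharing
schemes \cite{Massey}.

Let $M_q(n,k)$ be the largest number of minimal codewords of an $[n,k]_q$ code,
counted up to scalar multiples. The corresponding extremal problem was studied
for graphs in \cite{ES}, for matroids in \cite{DSL}, and for codes in
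\cite{A1,A2}. Dela Cruz and Kurz \cite{CK} determined $M_2(k+2,k)$ and bounded
$M_2(k+t,k)$ from both sides. They also conjectured its leading term for fixed
$t$ and its exact value for $t=3$. At every fixed rate strictly between $1/q$
and $1$, the published upper and lower bounds known to us differ by a factor
that is exponential in $n$.

Our results compare $M_q(n,k)$ with the binomial tail
$$
  P_q(n,k)=\Pr[\Bin(n,1/q)\ge k-1]=q^{-n}\sum_{w=0}^{n-k+1}\binom nw(q-1)^w ,
$$
which drops from almost $1$ to almost $0$ as the rate passes $1/q$.
Theorem~\ref{thm_asymptotic} follows $M_q(n,k)$ through this transition. Fix $q$
and let $k\to\infty$ with $\limsup k/n\le 1/q$. Then
$$
  M_q(n,k)\sim\frac{q^k}{q-1}\cdot
  \begin{cases}
    P_q(n,k) & \text{if } q=2 \text{ or } \liminf\frac{k-n/q}{\sqrt n}>0,\\[2pt]
    \max\{P_q(n,k),\,1-\tfrac1q\} & \text{if } n\ge q(k-1).
  \end{cases}
$$
For example, $M_q(qk,k)\sim q^{k-1}$. In Theorem~\ref{thm_order} we deduce that
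$M_q(n,k)$ has the order of magnitude $q^kP_q(n,k)$ for all $1\le k\le n$, with
constants depending only on $q$. The main tool is a limit theorem for the
weights of an arbitrary linear code, which holds on the cosets of a suitable
subcode of small codimension. In the last section we return to the two
conjectures of \cite{CK} and determine $M_2(k+3,k)$ for large $k$.

\section{Preliminaries}

The prime power $q$ is fixed throughout, and implied constants may depend on it.
Let $g_1,\dots,g_n$ be vectors in a finite-dimensional space $V$ over $\F_q$.
For $Y\subseteq[n]=\{1,\dots,n\}$ we write $\langle Y\rangle$ for the span of
the $g_i$ with $i\in Y$. Its dimension is $r(Y)$, and $\nu(Y)=|Y|-r(Y)$ is the
nullity of $Y$. Adding an index to $Y$ increases $\nu(Y)$ by $0$ or $1$. For
$x\in V^*$ put
$$
  Z(x)=\{i\in[n] : x(g_i)=0\}.
$$
The annihilator of a subspace $U\le V$ is $U^\perp\le V^*$. A $z$-random subset
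contains each element independently with probability $z$.

If the $g_i\in V=\F_q^k$ are the columns of a generator matrix of an $[n,k]_q$
code $C$, we identify $x\in V^*$ with the codeword $(x(g_1),\dots,x(g_n))$. The
codewords supported inside the support of $x$ form the space
$\langle Z(x)\rangle^\perp$. This gives the well-known criterion
\begin{equation}\label{eq_criterion}
  x \text{ is minimal}\iff r(Z(x))=k-1.
\end{equation}
Let $\alpha(C)$ be the proportion of the $q^k$ codewords that are minimal. Its
maximum over all $[n,k]_q$ codes is
$$
  \alpha_q(n,k)=(q-1)q^{-k}M_q(n,k).
$$

Besides the trivial bound $\alpha_q(n,k)\le1$, there is the matroid bound
$M_q(n,k)\le\binom n{k-1}$, see \cite{DSL,A2}. For $\frac{k-1}n>\frac12$, Agrell
\cite{Agrell} showed that
$$
  \alpha_2(n,k)\le\frac1{4n\left(\frac{k-1}n-\frac12\right)^2}.
$$
Propositions 4.1 and 4.3 of \cite{CK} give
$$
  \left\lfloor\frac k{t+1}\right\rfloor^{t+1}\le M_2(k+t,k)\le
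  \binom{k+1}2+\sum_{s=2}^{t+1}\binom{2^t-1}s\left(\frac k{2^t-1}\right)^s .
$$
Ashikhmin and Barg \cite{AB} computed the expected number of minimal codewords
of a random code. We recall the resulting lower bound in
Proposition~\ref{prop_lower}.

We use two standard tools. The first is the partition theorem of Edmonds
\cite{Edmonds}: if $d$ is a positive integer and $|Y|\le d\cdot r(Y)$ for all
$Y\subseteq I$, then $I$ is a disjoint union of $d$ independent sets, some of
which may be empty.

The second concerns an increasing event for a $y$-random set, where $0<y<1$. Let
$h(y)$ be its probability, and let $J_j$ be the probability that the element $j$
is pivotal for it. Then
\begin{equation}\label{eq_boolean}
  2h(y)(1-h(y))\le y\,\bigl(1+\max\nolimits_j J_j\bigr)\,h'(y).
\end{equation}
Indeed, let $\hat f(Y)$ be the $y$-biased Fourier coefficients of the indicator
of the event. Then $\hat f(\{j\})^2=y(1-y)J_j^2$,
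$\sum_{Y\ni j}\hat f(Y)^2=y(1-y)J_j$ and $h'=\sum_jJ_j$, see
\cite[Section 8.4]{OD}. Hence
$$
  2h(1-h)=2\sum_{Y\ne\emptyset}\hat f(Y)^2
  \le\sum_Y|Y|\hat f(Y)^2+\sum_j\hat f(\{j\})^2=y(1-y)\sum_j(J_j+J_j^2).
$$

\section{Relations between weights and the columns of a generator matrix}

By (\ref{eq_criterion}), a minimal codeword has at least $k-1$ zeros, so we need
to understand the distribution of $|Z(x)|$. Its deviation from a binomial
distribution comes from linear dependencies among the columns. We first show
that there are few short dependencies if no projection identifies many columns.

\begin{definition}
Let $\Lambda\ge1$. Vectors $v_1,\dots,v_m\in V$ are $\Lambda$-regular if, for
every subspace $W\le V$, their nonzero images in $V/W$ determine at least
$m-\Lambda\dim W$ different projective points.
\end{definition}

In particular, a subspace $W$ contains at most $\Lambda\dim W$ of these vectors.

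\begin{lemma}\label{lemma_nullity}
Let $v_1,\dots,v_m$ be $\Lambda$-regular, let $0<z<1$, and let $S_z$ be a
$z$-random subset of $[m]$. Then $\E\,\nu(S_z)\le15q\Lambda^2z^{7/3}m$.
\end{lemma}
\begin{proof}
Put $z_0=z^{1/3}$ and $h_e(y)=\Pr[v_e\in\langle S_y\setminus\{e\}\rangle]$.
Since $\langle S_y\rangle$ contains at most $\Lambda|S_y|$ of the vectors, we
have
\begin{equation}\label{eq_closure}
  \sum_{e\in[m]}h_e(y)\le\Lambda ym .
\end{equation}
Let $W$ be spanned by all $v\in V$ with
$\Pr[v\in\langle S_{z_0}\rangle]\ge1/(7q)$, and choose a basis of $W$ among
these vectors. At most $|S_{z_0}|$ basis vectors lie in
$\langle S_{z_0}\rangle$. Taking expectations gives $\dim W\le7qz_0m$.

Let $X$ consist of those $e$ for which the image of $v_e$ in $V/W$ is zero or a
multiple of the image of some $v_j$ with $j\neq e$. The images determine at most
$m-|X|/2$ points, so
$$
  |X|\le2\Lambda\dim W\le14q\Lambda z_0m .
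$$

Let $e\notin X$ and $0<y\le z_0$. Since $v_e\notin W$, we have $h_e(y)\le1/7$.
If $j$ is pivotal for the event defining $h_e(y)$, then $j\neq e$ and
$v_e-\lambda v_j\in\langle S_y\rangle$ for some $\lambda\in\F_q\setminus\{0\}$.
None of these $q-1$ vectors lies in $W$, so $j$ is pivotal with probability at
most $1/7$. Now (\ref{eq_boolean}) gives $yh_e'(y)\ge\frac32h_e(y)$. Thus
$h_e(y)/y^{3/2}$ is non-decreasing on $(0,z_0]$, and (\ref{eq_closure}) yields
$$
  \sum_{e\notin X}h_e(z)\le(z/z_0)^{3/2}\Lambda z_0m=\Lambda z^{4/3}m .
$$

Order $[m]$ so that $X$ comes first. Then $\nu(S_z)$ counts those $e\in S_z$ for
which $v_e$ is spanned by the earlier elements of $S_z$. The indices outside $X$
contribute at most $z\cdot\Lambda z^{4/3}m$ to the expectation. The indices in
$X$ contribute at most
$$
  z\cdot\E\,\bigl|\{e : v_e\in\langle S_z\cap X\rangle\}\bigr|
  \le\Lambda z^2|X|\le14q\Lambda^2z^{7/3}m . \qedhere
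$$
\end{proof}

It is essential below that the exponent $7/3$ is larger than $2$. The next
inequality turns nullities into weight enumerators. It is due to Samorodnitsky
\cite{Sam1,Sam2} for $q=2$, and we refer to \cite{AHO} for larger alphabets. We
include a short proof.

\begin{lemma}\label{lemma_enumerator}
Let $v_1,\dots,v_m\in V$ and $D=\{y\in\F_q^m:\sum_jy_jv_j=0\}$. For $0<u<1$ and
$z=\log_q(1+(q-1)u)$ we have
$$
  \sum_{y\in D}u^{\wt(y)}\le q^{\E\,\nu(S_z)} .
$$
\end{lemma}
\begin{proof}
Exactly $q^{\nu(Y)}$ words of $D$ are supported in $Y$, so the left-hand side
equals $\E\,q^{\nu(S_u)}$. We show that $\E\,q^{f(S_u)}\le q^{\E f(S_z)}$ for
every set function $f$ whose one-element increments lie in $[0,1]$. The function
$d\mapsto\log_q(1-u+uq^d)$ is convex and agrees with $zd$ at $d=0$ and $d=1$.
Hence, for $Y\subseteq[m-1]$,
$$
  (1-u)q^{f(Y)}+uq^{f(Y\cup\{m\})}\le q^{(1-z)f(Y)+zf(Y\cup\{m\})}.
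$$
The exponent on the right again has increments in $[0,1]$, and we conclude by
induction on $m$.
\end{proof}

\begin{definition}
Let $g_1,\dots,g_n\in V$ and $U\le V$. By $\ell(U)$ we denote the number of
indices $i$ with $g_i\in U$. The other indices are partitioned into $U$-classes,
two indices being in the same class if their vectors determine the same point of
$V/U$. The number of $U$-classes is denoted by $p(U)$.
\end{definition}

Let $v_1,\dots,v_m\in V/U$ represent the classes. Let $x=x_0+x'$ be uniform on a
coset of $U^\perp$, so that $x'$ is uniform on $(V/U)^*$. Then $x(g_i)$ is
constant if $g_i\in U$, and an index of the $j$th class belongs to $Z(x)$ for
exactly one value of $x'(v_j)$. The values $x'(v_j)$ are uniform and pairwise
independent. Consequently, for $J\subseteq[n]$, the variance of $|Z(x)\cap J|$
is the sum of the variances contributed by the individual classes.

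We now choose $U$ so that the classes behave almost as if they were fully
independent. The idea of fixing a few values in order to destroy short linear
relations is known as pinning, see e.g.\ \cite{CEGHR}. Here the subspace is
found by minimizing a potential.

\begin{theorem}\label{thm_limit}
For every $0<\eta<1$ there is a constant $A=A(q,\eta)\ge1$ with the following
property. For all $g_1,\dots,g_n\in V$ and $U_0\le V$ there is a subspace
$U\supseteq U_0$ with $\dim U\le\dim U_0+\eta n$ such that, if $x$ is uniform on
any coset of $U^\perp$, $J\subseteq[n]$, and $\xi=|Z(x)\cap J|$ has mean $\mu$
and variance $\sigma^2$, then
$$
  \left|e^{\sigma^2\theta^2/2}\,\E\,e^{\ii\theta(\xi-\mu)}-1\right|
  \le\exp\!\left(A|\theta|^{7/3}n\right)-1\qquad\text{for }|\theta|\le1/A .
$$
\end{theorem}
\begin{proof}
Put $\Lambda=2/\eta$ and let $U\supseteq U_0$ minimize
$\Lambda\dim U+p(U)-\ell(U)$. Comparison with $U_0$ gives
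$\Lambda\dim(U/U_0)\le2n$, which is the stated bound on the dimension. For
$U'\supseteq U$ we have
$$
  \bigl(p(U)-p(U')\bigr)+\bigl(\ell(U')-\ell(U)\bigr)\le\Lambda\dim(U'/U),
$$
and both brackets are non-negative. The bound on the first bracket says that the
representatives $v_1,\dots,v_m\in V/U$ are $\Lambda$-regular. The bound on the
second, for $U'=U+\langle g_i\rangle$, says that each class has at most
$\Lambda$ elements.

With $x=x_0+x'$ as above, we can therefore write
$\xi-\mu=\sum_j\zeta_j(x'(v_j))$ with functions
$\zeta_j\colon\F_q\to[-\Lambda,\Lambda]$ of mean zero. Their variances
$\sigma_j^2$ add up to $\sigma^2$. Fix a nontrivial additive character $\psi$ of
$\F_q$ and expand $e^{\ii\theta\zeta_j(a)}=\sum_{y\in\F_q}c_j(y)\psi(ya)$. For
small $\theta\ne0$, Taylor's formula gives
$$
  c_j(0)=\exp\!\left(-\sigma_j^2\theta^2/2+O(|\theta|^3)\right),\qquad
  |c_j(y)|\le u\,|c_j(0)|\quad(y\ne0),
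$$
where $u=O(|\theta|)$ lies in $(0,1)$ and the constants depend only on $q$ and
$\eta$. With $D$ as in Lemma~\ref{lemma_enumerator}, orthogonality of characters
gives
$$
  \E\,e^{\ii\theta(\xi-\mu)}=\sum_{y\in D}\prod_jc_j(y_j)
  =e^{-\sigma^2\theta^2/2}\,e^{\omega}(1+R),
$$
where $|\omega|=O(|\theta|^3n)$ and $1+|R|\le\sum_{y\in D}u^{\wt(y)}$. By
Lemmas~\ref{lemma_enumerator} and~\ref{lemma_nullity}, the last sum is at most
$\exp(O(|\theta|^{7/3}n))$. It remains to note that
$|e^\omega(1+R)-1|\le e^{|\omega|}(1+|R|)-1$.
\end{proof}

To pass from characteristic functions to probabilities we use the classical
smoothing by a Fej\'er kernel.

\begin{lemma}\label{lemma_smoothing}
For all $0<T\le1$ and $\eta>0$ there is a positive integer $L$ with the
following property. If $v>0$ and an integer-valued random variable $\xi$
satisfies $|\E\,e^{\ii\theta\xi}|\le e^{-v\theta^2/2}$ for $|\theta|\le T$, then
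$$
  \E\left[\rho^{\xi}\,\mathbf 1_{\xi\ge0}\right]
  \le\frac{(1+\eta)\,\rho^{-2L}}{(1-\rho)\sqrt{2\pi v}}
  \qquad\text{for all }0<\rho<1 .
$$
\end{lemma}
\begin{proof}
Let $\zeta$ be independent of $\xi$, with $\Pr[\zeta=0]=T/(2\pi)$ and
$\Pr[\zeta=j]=(1-\cos Tj)/(\pi Tj^2)$ for integers $j\ne0$. Its characteristic
function on $[-\pi,\pi]$ is $\max\{0,1-|\theta|/T\}$. Fourier inversion gives
$\Pr[\xi+\zeta=j]\le1/\sqrt{2\pi v}$ for all $j$. Choose $L$ with
$\Pr[|\zeta|\le L]\ge1/(1+\eta)$ and take expectations in
$$
  \rho^\xi\,\mathbf 1_{\xi\ge0}\,\mathbf 1_{|\zeta|\le L}
  \le\rho^{\xi+\zeta-L}\,\mathbf 1_{\xi+\zeta\ge-L}. \qedhere
$$
\end{proof}

The closest earlier result that we know is due to Linial and Samorodnitsky
\cite{LS}: in a binary linear code of fixed rate larger than $1/2$, each weight
is taken by a proportion $O(1/\sqrt n)$ of the words. The codes to which we
apply Theorem~\ref{thm_limit} have rate $1/q+o(1)$. At this rate no such bound
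holds in general, as the code in Proposition~\ref{prop_lower}(c) shows.

\section{Asymptotic bounds for the number of minimal codewords}

We begin with the lower bounds. Parts (a) and (b) below are the random coding
argument of \cite{AB}, applied to generator matrices. For $q=2$, the code in
part (c) is an instance of the projective base construction of \cite{CK}, which
is credited there to Kiermaier.

\begin{proposition}\label{prop_lower}\leavevmode
\begin{enumerate}
\item[(a)] For all $1\le k\le n$ we have $\alpha_q(n,k)\ge P_q(n,k)/16$.
\item[(b)] If $k\to\infty$ and $\limsup k/n\le1/q$, then
  $\alpha_q(n,k)\ge(1-o(1))P_q(n,k)$.
\item[(c)] If $k\ge2$ and $n\ge q(k-1)$, then $\alpha_q(n,k)\ge1-1/q$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\beta_z=\Pr[\Bin(n,1/q)=z]$, so that
\begin{equation}\label{eq_ratio}
  \frac{\beta_{z+1}}{\beta_z}=\frac{n-z}{(q-1)(z+1)} .
\end{equation}
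Choose $g_1,\dots,g_n\in\F_q^k$ independently and uniformly. If $x\ne0$
satisfies $r(Z(x))=k-1$ and $|Z(x)|<n$, then the $g_i$ span $\F_q^k$ and $x$ is
minimal. Taking the expected number of such $x$, we get
$$
  \alpha_q(n,k)\ge(1-q^{-k})\sum_{z=k-1}^{n-1}\beta_z\prod_{i=z-k+2}^{z}(1-q^{-i}).
$$
Each product exceeds $1/4$, and $\beta_n\le\beta_{n-1}/n\le P_q(n,k)/n$. In
particular $\sum_{z=k-1}^{n-1}\beta_z\ge P_q(n,k)/2$, which gives (a).

The product belonging to $z=k-1+j$ is also at least $1-q^{-j}$. In the situation
of (b), the ratio (\ref{eq_ratio}) is at least $1-o(1)$ for $z=k+O(1)$. Hence
$\beta_{k-1+j}=o(P_q(n,k))$ for every fixed $j\ge0$, and (b) follows.

For (c), let $e_1,\dots,e_k$ be the unit vectors. Take the columns
$e_i+\lambda e_k$ with $1\le i<k$ and $\lambda\in\F_q$, and fill up with zero
columns. If $x(e_k)\ne0$, then $x$ vanishes on exactly one column
$e_i+\lambda e_k$ for each $i<k$. These $k-1$ columns are independent, so $x$ is
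minimal.
\end{proof}

For the upper bounds we need one more estimate for nullities.

\begin{lemma}\label{lemma_quadratic}
Let $Y$ be a disjoint union of $d$ independent sets and let $S$ be a
$\lambda$-random subset of $Y$. Then $\E\,\nu(S)\le\binom d2\lambda^2\nu(Y)$.
\end{lemma}
\begin{proof}
Let $I$ and $I'$ be disjoint and let $I_\lambda$ be a $\lambda$-random subset of
$I$. Extending a basis of $\langle I'\rangle$ by elements of $I$ shows that
$\E\,r(I'\cup I_\lambda)\ge(1-\lambda)r(I')+\lambda r(I'\cup I)$. Equivalently,
$$
  \E\,\nu(I'\cup I_\lambda)\le(1-\lambda)\nu(I')+\lambda\nu(I'\cup I).
$$
Apply this to the $d$ independent sets in turn. It follows that the expected
nullity does not decrease if each of them is instead taken as a whole with
probability $\lambda$ and omitted otherwise. The resulting set has nullity at
most $\nu(Y)$, and has nullity zero unless at least two of the sets are taken.
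\end{proof}

From now on let $\sigma_0^2=(q-1)n/q^2$ be the variance of $\Bin(n,1/q)$. We
first treat the range in which $P_q(n,k)$ tends to zero. Here we force a random
set of coordinates to vanish, so that $k-1$ becomes a typical number of zeros.
Similar representations of a biased codeword as a uniform word of a random
subcode are familiar from the Ising model, see \cite{GJ}.

\begin{proposition}\label{prop_above}
If $k/n\to1/q$ and $(k-n/q)/\sqrt n\to\infty$, then
$$
  \alpha_q(n,k)\le(1+o(1))P_q(n,k).
$$
\end{proposition}
\begin{proof}
Define $\eps$, $a$, $b$ and $\Gamma$ by
$$
  a=1+(q-1)\eps=\frac{q(k-1)}n,\qquad b=1-\eps,\qquad
  \Gamma=a^{-(k-1)}b^{-(n-k+1)}.
$$
Then $a=b+q\eps$, $\eps\to0$ and $\eps\sqrt n\to\infty$. The distribution
$\Bin(n,a/q)$ has mean $k-1$ and variance $(1+o(1))\sigma_0^2$. Since
$1/\eps=o(\sqrt n)$, the local de Moivre--Laplace theorem gives
\begin{equation}\label{eq_tail}
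  P_q(n,k)=\Gamma\sum_{j\ge0}(b/a)^j\Pr[\Bin(n,a/q)=k-1+j]
  \sim\frac{\Gamma}{q\eps\sqrt{2\pi}\,\sigma_0}.
\end{equation}

Let $C$ be an $[n,k]_q$ code with columns $g_1,\dots,g_n$. Given any random set
$S\subseteq[n]$ with $\Pr[S=\emptyset]>0$, choose $\mathbf x$ uniformly in
$\langle S\rangle^\perp$. Then $\Pr[\mathbf x=x]=q^{-k}w(x)$, where
$w(x)=\E\bigl[q^{r(S)}\mathbf 1_{S\subseteq Z(x)}\bigr]>0$. Hence
\begin{equation}\label{eq_tilt}
  \alpha(C)=\E\left[\mathbf 1_{\mathbf x\text{ minimal}}\,/\,w(\mathbf x)\right].
\end{equation}
Fix $0<\eta<1/(27q^2)$. The error terms below may depend on $\eta$, but not on
$C$.

\medskip\noindent
\emph{Case 1: there are a subspace $U$ with $\dim U\le2\eta n$ and
$N\ge8q^2\eta n$ disjoint pairs of indices, each of which is linearly dependent
modulo $U$.}

Let $S$ be an $\eps$-random subset of $[n]$, conditioned to contain none of
these $N$ pairs as a subset. Let $x$ be minimal, and let $B\subseteq Z(x)$ be an
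independent set of size $k-1$. If $B$ contains exactly $d$ of the pairs, then
$2d\le d+\dim U$, so $d\le2\eta n$. Keeping only the terms with $S\subseteq B$,
we obtain for small $\eps$
\begin{align*}
  w(x)&\ge(1-\eps^2)^{-N}\,b^{n-k+1}\,a^{k-1-2d}\left(a^2-q^2\eps^2\right)^d\\
      &\ge\Gamma^{-1}\exp\!\left(\eps^2N-2q^2\eps^2d\right)
       \ge\Gamma^{-1}\exp(\eta\eps^2n).
\end{align*}
By (\ref{eq_tilt}) and (\ref{eq_tail}),
$\alpha(C)\le\Gamma\exp(-\eta\eps^2n)=o(P_q(n,k))$.

\medskip\noindent
\emph{Case 2: there is no such subspace.}

Let $X\subseteq[n]$ maximize $|X|-2q\,r(X)$, and put $J=[n]\setminus X$. Then
$|X|\ge2q\,r(X)$, and every $Y\subseteq J$ satisfies
$|Y|\le2q\bigl(r(X\cup Y)-r(X)\bigr)\le2q\,r(Y)$. By the theorem of Edmonds, $J$
is a disjoint union of $2q$ independent sets. Let $S$ be an $\eps$-random subset
of $J$, and put
$$
  j(x)=|Z(x)\cap J|-\bigl(k-1-r(X)\bigr).
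$$

Let $x$ be minimal and $Y=Z(x)\cap J$. Since $r(Y)\ge k-1-r(X)$, we have
$j(x)\ge\nu(Y)\ge0$. If $S'$ is a $(q\eps/a)$-random subset of $Y$, then
Jensen's inequality and Lemma~\ref{lemma_quadratic} give
$$
  w(x)=a^{|Y|}b^{|J|-|Y|}\,\E\,q^{-\nu(S')}
  \ge a^{|Y|}b^{|J|-|Y|}q^{-2q^4\eps^2j(x)}
  =\Gamma^{-1}a^{-r(X)}b^{r(X)-|X|}\rho^{-j(x)},
$$
where $\rho=(b/a)\,q^{2q^4\eps^2}=1-q\eps+O(\eps^2)$. Moreover,
$$
  a^{-r(X)}b^{r(X)-|X|}\ge\exp\bigl(\eps(|X|-q\,r(X))\bigr)\ge\exp(\eps|X|/2).
$$
So (\ref{eq_tilt}) yields
\begin{equation}\label{eq_main}
  \alpha(C)\le\Gamma\,e^{-\eps|X|/2}\;
  \E\left[\rho^{j(\mathbf x)}\mathbf 1_{j(\mathbf x)\ge0}\right].
\end{equation}
This is $o(P_q(n,k))$ if $|X|>\eta n$, so we may assume $|X|\le\eta n$. By
Chebyshev's inequality, the event $|S|>\eta n$ contributes $O(1/n)$ to the
expectation in (\ref{eq_main}).

Now fix $S$ with $|S|\le\eta n$ and apply Theorem~\ref{thm_limit} with
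$U_0=\langle S\rangle$. We get a subspace $U$ with $\dim U\le2\eta n$. Suppose
that $N'$ indices have their column in $U$ or lie in a $U$-class of size at
least two. From these we can form at least $(N'-1)/3$ disjoint pairs that are
dependent modulo $U$. As we are in Case~2, $N'\le24q^2\eta n+1$. For large $n$,
at least $(1-26q^2\eta)n$ indices of $J$ therefore form classes of size one.

The space $\langle S\rangle^\perp$ is a union of cosets of $U^\perp$, and on
each of them $j(\mathbf x)$ has variance at least $(1-26q^2\eta)\sigma_0^2$. By
Theorem~\ref{thm_limit} there is a number $T=T(q,\eta)\in(0,1]$ such that, on
each coset,
$$
  \bigl|\E\,e^{\ii\theta j(\mathbf x)}\bigr|\le e^{-v\theta^2/2}
  \quad\text{for }|\theta|\le T,\qquad\text{where }v=(1-27q^2\eta)\sigma_0^2 .
$$
We apply Lemma~\ref{lemma_smoothing} on each coset. Since $L$ depends only on
$q$ and $\eta$, we have $\rho^{-2L}\to1$. Thus (\ref{eq_main}) and
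(\ref{eq_tail}) give
$$
  \alpha(C)\le\Gamma\left(\frac{1+\eta+o(1)}{q\eps\sqrt{2\pi v}}+O(1/n)\right)
  =\frac{1+\eta+o(1)}{\sqrt{1-27q^2\eta}}\;P_q(n,k).
$$
The statement follows because $\eta$ can be taken arbitrarily small.
\end{proof}

It remains to treat the range in which $P_q(n,k)$ stays away from $0$ and $1$.
Let $\mathcal N$ be a standard normal random variable and put
$\Psi(s)=\Pr[\mathcal N\ge s]$.

\begin{proposition}\label{prop_window}
Let $k\to\infty$ and $(k-n/q)/\sigma_0\to s\in\mathbb R$. Then
$$
  \limsup\alpha_q(n,k)\le
  \begin{cases}
    \Psi(s)&\text{if }s>0,\\
    \max\{\Psi(s),\,1-1/q\}&\text{if }s\le0.
  \end{cases}
$$
\end{proposition}
\begin{proof}
By (\ref{eq_criterion}), a minimal codeword stays minimal if we add a column, or
if we delete a column that is a multiple of another one. Since
$n\le(q^k-1)/(q-1)$ for large $k$, we may assume that the columns of an optimal
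code determine $n$ different points. For uniform $x\in V^*$, the events
$i\in Z(x)$ are then pairwise independent, each with probability $1/q$.

Fix a small $\eta>0$. In this proof the constants in $O(\cdot)$ do not depend on
$\eta$. Call $x$ \emph{relevant} if it is minimal and $\nu(Z(x))\le\eta n$. A
minimal $x$ has $\nu(Z(x))=|Z(x)|-k+1$. By Chebyshev's inequality, the
proportion of relevant words therefore differs from $\alpha_q(n,k)$ by $o(1)$.

Apply Theorem~\ref{thm_limit} with $U_0=0$ to get $U$ with $\dim U\le\eta n$.
Let $J$ be the union of the $U$-classes of size at most $q$, and let
$H=[n]\setminus J$. Then $r(H)\le\eta n+|H|/(q+1)$. With probability $1-o(1)$ we
have $|Z(x)\cap H|>|H|/q-\eta n$, and then
$$
  \nu(Z(x))\ge|Z(x)\cap H|-r(H)>\frac{|H|}{q(q+1)}-2\eta n .
$$
If $|H|\ge3q(q+1)\eta n$, the proportion of relevant words is thus $o(1)$. So we
may assume $|H|=O(\eta n)$. By Chebyshev's inequality,
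$|Z(x)\cap H|\le|H|/q+\eta^{1/4}\sigma_0$ outside an event of probability
$O(\sqrt\eta)$. Outside this event and for large $k$, every minimal $x$
satisfies
\begin{equation}\label{eq_threshold}
  \xi-|J|/q\ge(s-2\eta^{1/4})\,\sigma_0,\qquad\text{where }\xi=|Z(x)\cap J| .
\end{equation}

Let $N$ be the number of unordered pairs of indices of $J$ that lie in a common
class. On a given coset of $U^\perp$, the two coordinates of such a pair either
vanish on the same words or never vanish together. In the first case we call the
pair \emph{aligned}. Let $N_0$ be the number of aligned pairs. On the coset,
$\xi$ has mean $|J|/q$ and variance
$$
  \sigma^2=\frac{q-1}{q^2}\,|J|+\frac2{q^2}\,(qN_0-N).
$$
On all of $V^*$, two coordinates vanish together with probability $1/q^2$. Hence
each of the $N$ pairs is aligned on a proportion $1/q$ of the cosets, and the
average of $N_0$ is $N/q$.

Call a coset \emph{admissible} if $N_0\le2q^3\eta n$. On any other coset, more
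than $4q\eta n$ classes contain an aligned pair, and we choose one such pair in
each of them. The chosen pairs are contained in $Z(x)$ pairwise independently,
each with probability $1/q$. With probability $1-o(1)$ this happens for
$d>2\eta n$ of them, and then $\nu(Z(x))\ge d-\dim U>\eta n$. So only the
admissible cosets matter. On these,
$$
  \sigma^2=\sigma_0^2-2N/q^2+O(\eta n).
$$

Take any sequence of admissible cosets, and pass to a subsequence on which
$\sigma/\sigma_0$ tends to a limit $\tau$. We use Theorem~\ref{thm_limit} with
$\theta$ of order $n^{-1/2}$, where $|\theta|^{7/3}n\to0$. By L\'evy's
continuity theorem, $(\xi-|J|/q)/\sigma_0$ converges in distribution to
$\tau\mathcal N$. The probability of (\ref{eq_threshold}) on these cosets is
therefore at most $\Pr[\tau\mathcal N\ge s-2\eta^{1/4}]+o(1)$.

We always have $\tau\le1+O(\eta)$, and $\tau=1+O(\sqrt\eta)$ if
$N\le\sqrt\eta\,n$. Thus, if $s>2\eta^{1/4}$ or $N\le\sqrt\eta\,n$, the
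proportion of relevant words is at most $\Psi(s)+O(\eta^{1/4})+o(1)$.

Finally, suppose that $N>\sqrt\eta\,n$, and let $\gamma$ be the proportion of
admissible cosets. Averaging $N-N_0\ge0$ over all cosets gives
$(1-1/q)N\ge\gamma\,(N-2q^3\eta n)$. So $\gamma\le1-1/q+O(\sqrt\eta)$, and the
proportion of relevant words is at most $\gamma+o(1)$. Letting $\eta\to0$
completes the proof.
\end{proof}

We can now prove the two main results.

\begin{theorem}\label{thm_asymptotic}
Let $q$ be fixed and let $k\to\infty$ with $\limsup k/n\le1/q$.
\begin{enumerate}
\item[(a)] If $q=2$, or if $\liminf(k-n/q)/\sqrt n>0$, then
  $$M_q(n,k)\sim\frac{q^k}{q-1}\,P_q(n,k).$$
\item[(b)] If $n\ge q(k-1)$, then
  $$M_q(n,k)\sim\frac{q^k}{q-1}\,\max\left\{P_q(n,k),\,1-\frac1q\right\}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are parts (b) and (c) of Proposition~\ref{prop_lower}. For the
upper bounds we may pass to a subsequence on which
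$(k-n/q)/\sigma_0\to s\in[-\infty,\infty]$. If $s=-\infty$, then $P_q(n,k)\to1$
and the trivial bound suffices. If $s=\infty$, we apply
Proposition~\ref{prop_above}. Otherwise $P_q(n,k)\to\Psi(s)>0$, and we apply
Proposition~\ref{prop_window}. For $q=2$ and $s\le0$, note that
$\Psi(s)\ge1/2=1-1/q$.
\end{proof}

We remark that for $n=qk$ the expected proportion of minimal words in a random
code tends to $1/2$, while the maximum tends to $1-1/q$. For $q\ge3$ the limit
of $\alpha_q(n,k)$, as a function of $s\neq0$, jumps from $1-1/q$ to $1/2$ at
$s=0$. The theorem does not describe the inside of this jump, which is the range
$0<k-1-n/q=o(\sqrt n)$.

\begin{theorem}\label{thm_order}
For every prime power $q$ there is a constant $c_q$ such that
$$
  \frac1{16}\cdot\frac{q^k}{q-1}\,P_q(n,k)\le M_q(n,k)\le
  c_q\cdot\frac{q^k}{q-1}\,P_q(n,k)\qquad\text{for all }1\le k\le n .
$$
\end{theorem}
\begin{proof}
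The lower bound is Proposition~\ref{prop_lower}(a). We claim that there are
$0<\delta<1/4$ and $c$ such that
\begin{equation}\label{eq_lowrate}
  \alpha_q(n,k)\le c\,P_q(n,k)\qquad\text{whenever }k/n\le1/q+\delta .
\end{equation}
Otherwise there is a sequence with $\limsup k/n\le1/q$ and
$\alpha_q(n,k)/P_q(n,k)\to\infty$. Along it $P_q(n,k)\to0$. This forces
$n\to\infty$ and, by the central limit theorem, $(k-n/q)/\sqrt n\to\infty$. That
contradicts Proposition~\ref{prop_above}.

Higher rates are reached by shortening. For $k\ge2$, a minimal codeword vanishes
on at least $k-1$ nonzero columns, and it stays minimal in each of the
corresponding shortened $[n-1,k-1]_q$ codes. Hence
$(k-1)M_q(n,k)\le nM_q(n-1,k-1)$. This means that
\begin{equation}\label{eq_monotone}
  \lambda_q(t,k)=M_q(k+t,k)\Big/\binom{k+t}{t+1}
\end{equation}
is non-increasing in $k$. Also $\lambda_q(t,1)=1$.

Let $k/n>1/q+\delta$ and $t=n-k$. The term $w=t+1$ of $P_q(n,k)$ shows that
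\begin{equation}\label{eq_topterm}
  \frac{q^k}{q-1}\,P_q(n,k)\ge\binom n{t+1}\left(1-\frac1q\right)^t .
\end{equation}
So it suffices to prove $\lambda_q(t,k)=O((1-1/q)^t)$, and we may assume that
$t$ is large. Let $k'$ be the largest integer with $k'/(k'+t)\le1/q+\delta$, and
put $n'=k'+t$. Then $k'<k$ and $(k'-1)/n'\ge1/q+\delta/2$. By (\ref{eq_ratio}),
the terms of the binomial tail $P_q(n',k')$ decrease geometrically, with ratio
at most $1/(1+q\delta/2)$. Thus (\ref{eq_topterm}) is tight up to a constant
factor for $(n',k')$. Now (\ref{eq_lowrate}) gives
$\lambda_q(t,k)\le\lambda_q(t,k')=O((1-1/q)^t)$.
\end{proof}

We have not computed a value for $c_q$. At a fixed rate larger than $1/q$, our
arguments do not give an asymptotic formula for $M_q(n,k)$.

\section{Leading terms and exact values for fixed redundancy}

Since (\ref{eq_monotone}) is non-increasing in $k$, it has a limit
$\lambda_q(t)$. For fixed $t$ and $k\to\infty$, the two sides of
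(\ref{eq_topterm}) are asymptotically equal. So Theorem~\ref{thm_order} gives:

\begin{corollary}
For all $t\ge0$ we have
$\frac1{16}(1-1/q)^t\le\lambda_q(t)\le c_q(1-1/q)^t$.
\end{corollary}

In comparison, the upper bound on $\lambda_2(t)$ from \cite{CK} tends to $1$ as
$t\to\infty$. Conjecture~4.10 of \cite{CK} would imply
$\lambda_2(t)=(t+1)!/(t+1)^{t+1}=e^{-t+O(\log t)}$. It therefore fails for all
large $t$, as the random coding bound alone already shows. For $t=3$ the
predicted leading term $k^4/256$ is correct, and we can give the exact value.

\begin{proposition}
For all sufficiently large $k$ we have
$$
  M_2(k+3,k)=n_0n_1n_2n_3+\sum_{i=0}^3\binom{n_i}2,\qquad
  \text{where } n_i=\left\lfloor\frac{k+3+i}4\right\rfloor .
$$
\end{proposition}
\begin{proof}
Let $n=k+3$, and let $a_p$ be the number of columns of a parity-check matrix
that are equal to $p\in\F_2^3$. Minimal codewords correspond to circuits, i.e.,
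minimal dependent sets of columns. These have at most four elements. Those with
four elements have one column in each point of a \emph{quadrangle}, i.e., of the
complement of a line in the Fano plane. So the number of circuits is
$f(a)+O(n^3)$, where $f(a)=\sum_Q\prod_{p\in Q}a_p$ and $Q$ runs over the seven
quadrangles. Two different quadrangles share exactly two points.

Let $y$ maximize $f$ among the non-negative real vectors with sum $1$. Then
$y_{\mathbf 0}=0$ and $f(y)\ge1/256$. Let $s$ be the size of the support of $y$.
By the Lagrange condition and Euler's identity, $\partial_pf(y)=4f(y)$ for $p$
in the support. Three points lie in at most one quadrangle, so Maclaurin's
inequality gives
$$
  4sf(y)\le\sum_p\partial_pf(y)\le\sum_{\{p,p',p''\}}y_py_{p'}y_{p''}
  \le\binom s3s^{-3}.
$$
For $s=6$ and $s=7$ this reads $f(y)\le5/1296$ and $f(y)\le5/1372$, and both
numbers are smaller than $1/256$. Hence $s\le5$, and the support contains only
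one quadrangle. By the inequality of arithmetic and geometric means, $y$ is the
uniform distribution on it.

By compactness, an optimal code has $n/4+o(n)$ columns in each point of some
quadrangle $Q$, and $o(n)$ further columns. Every other quadrangle has two
points outside $Q$, so a further column lies in $o(n^3)$ circuits. Moving it to
a point of $Q$ would create at least $(1/64-o(1))n^3$ circuits. For large $n$
there are thus no further columns, and the number of circuits is
$\prod_{p\in Q}a_p+\sum_{p\in Q}\binom{a_p}2$.

Write $Q=\{p,p',p'',p'''\}$. If $a_p\ge a_{p'}+2$, then moving a column from $p$
to $p'$ increases this number by $(a_p-a_{p'}-1)(a_{p''}a_{p'''}-1)>0$. So the
four multiplicities differ by at most one.
\end{proof}

For large $k$ this value exceeds the one proposed in Conjecture~4.8 of
\cite{CK}, whose code has one parity-check column outside the quadrangle.
Already for $k=27$ the code above has $3234$ minimal codewords, while the
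conjectured maximum is $2940$.

\begin{thebibliography}{99}

\bibitem{AHO} O.~Abawonse, J.~H\k{a}z{\l}a and R.~O'Donnell. Generalized
Samorodnitsky noisy function inequalities, with applications to error-correcting
codes. Preprint, 2025.

\bibitem{Agrell} E.~Agrell. On the Voronoi neighbor ratio for binary linear
codes. \emph{IEEE Transactions on Information Theory}, vol.~44,
pp.~3064--3072, 1998.

\bibitem{A1} A.~Alahmadi, R.E.L.~Aldred, R.~dela Cruz, P.~Sol\'e and
C.~Thomassen. The maximum number of minimal codewords in an $[n,k]$-code.
\emph{Discrete Mathematics}, vol.~313, pp.~1569--1574, 2013.

\bibitem{A2} A.~Alahmadi, R.E.L.~Aldred, R.~dela Cruz, P.~Sol\'e and
C.~Thomassen. The maximum number of minimal codewords in long codes.
\emph{Discrete Applied Mathematics}, vol.~161, pp.~424--429, 2013.

\bibitem{AB} A.~Ashikhmin and A.~Barg. Minimal vectors in linear codes.
\emph{IEEE Transactions on Information Theory}, vol.~44, pp.~2010--2017, 1998.

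\bibitem{CEGHR} A.~Coja-Oghlan, A.~Erg\"ur, P.~Gao, S.~Hetterich and M.~Rolvien.
The rank of sparse random matrices. \emph{Random Structures \& Algorithms},
vol.~62, pp.~68--130, 2023.

\bibitem{CK} R.~dela Cruz and S.~Kurz. On the maximum number of minimal
codewords. arXiv:2010.10762, 2020. Statements and their numbers are quoted from
this version.

\bibitem{DSL} Gy.~D\'osa, I.~Szalkai and C.~Laflamme. The maximum and minimum
number of circuits and bases of matroids. \emph{Pure Mathematics and
Applications}, vol.~15, pp.~383--392, 2004.

\bibitem{Edmonds} J.~Edmonds. Minimum partition of a matroid into independent
subsets. \emph{Journal of Research of the National Bureau of Standards},
vol.~69B, pp.~67--72, 1965.

\bibitem{ES} R.C.~Entringer and P.J.~Slater. On the maximum number of cycles in
a graph. \emph{Ars Combinatoria}, vol.~11, pp.~289--294, 1981.

\bibitem{GJ} G.~Grimmett and S.~Janson. Random even graphs. \emph{Electronic
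Journal of Combinatorics}, vol.~16, R46, 2009.

\bibitem{LS} N.~Linial and A.~Samorodnitsky. Linear codes and character sums.
\emph{Combinatorica}, vol.~22, pp.~497--522, 2002.

\bibitem{Massey} J.L.~Massey. Minimal codewords and secret sharing. In
\emph{Proceedings of the 6th Joint Swedish--Russian Workshop on Information
Theory}, pp.~276--279, 1993.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.

\bibitem{Sam1} A.~Samorodnitsky. An upper bound on $\ell_q$ norms of noisy
functions. arXiv:1809.09696, 2018.

\bibitem{Sam2} A.~Samorodnitsky. An improved bound on $\ell_q$ norms of noisy
functions. Preprint, 2020.

\end{thebibliography}

\end{document}
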